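# A Complexity Threshold for Regularized $P_0$-Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the difficulty of a regularized linear complementarity problem with an $n\times n$ $P_0$-matrix depends on the parameter $\mu\in(0,1)$. We treat the symmetric perturbation used by Lu, Gu and Wang [Numer. Math. Theor. Meth. Appl., 5 (2012)], and the Tikhonov regularization of matrices of norm at most one. Both problems are solvable in polynomial time if $1-\mu=O(n^{-1}\ln n)$. If $1-\mu\ge n^{\epsilon-1}$ for a fixed $\epsilon>0$, and in particular for every fixed $\mu$, both are polynomially equivalent to solving general $P$-matrix problems exactly. This remains true for data of norm at most one and a residual tolerance of $(1-\mu)/2$. We also bound the worst-case iteration count of the non-monotone semismooth Newton method for the symmetric perturbation, with $\mu$ held fixed, from above and below by an explicit condition number. After a diagonal scaling, this number is at most $6n\mu^{-3n}$ for every $P_0$-matrix. For fixed even $n$ and $\mu\to0$, its worst-case order under the best scaling is exactly $\mu^{1-n/2}$.

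**AMS subject classifications:** 90C33, 90C60, 65K10

**Key words:** Linear complementarity problem, $P_0$-matrix, regularization, semismooth Newton method, non-monotone line search, computational complexity.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\in\mathbb R^n$ with
$$x\ge0,\qquad f(x):=Mx+q\ge0,\qquad x^Tf(x)=0.\tag{1.1}$$
The matrix $M$ is a $P_0$-matrix if its principal minors are non-negative, and a $P$-matrix if they are positive. In the second case (1.1) has exactly one solution [2] and is called a $P$-LCP.

Methods for the $P_0$ case commonly pass to a regularized problem with a parameter $\mu\in(0,1)$. Two standard choices are the Tikhonov regularization [3, 4] and the symmetric perturbation [5]:
$$\min\{x,\ f(x)+\mu x\}=0,\tag{1.2}$$
$$\min\{x+\mu f(x),\ f(x)+\mu x\}=0.\tag{1.3}$$
Lu, Gu and Wang [1] combined (1.3) with the NCP-functions of [6] by setting
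$$\phi_{\theta p}(\mu,a,b):=\sqrt[p]{\theta(|\mu a+b|^p+|a+\mu b|^p)+(1-\theta)|(1-\mu)(a-b)|^p}-(1+\mu)(a+b).$$
Let $\Phi(\mu,x)$ have components $\phi_{\theta p}(\mu,x_i,f_i(x))$, and let $H(\mu,x):=(\mu,\Phi(\mu,x))$. They established the convergence of a non-monotone semismooth Newton method for $H=0$ when the solution set is nonempty and bounded. They also asked how $\mu$ affects the method, and observed a clear benefit from starting at $\mu=0.1$.

Behind this lies a basic question: how much easier is the regularized problem than the original one? No polynomial algorithm is known for the $P$-LCP, to which discounted, mean-payoff and parity games reduce [10, 11]. Interior point methods are polynomial in the input length and the handicap of the matrix [7]. Recently, Ma, Végh and Vladu [8] reduced the dependence on the handicap to its square root, and E.-Nagy and Végh [9] replaced the handicap by its infimum over diagonal scalings. That infimum is unbounded already for $3\times3$ matrices [9, Proposition 1.6]. One might hope that a fixed amount of regularization removes the difficulty, as a fixed discount factor does for games [12].

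In this paper, we answer the question for linear problems.

**(i) A threshold.** Problem (1.3), and problem (1.2) with $\|M\|\le1$, can be solved in time $\mu^{-O(n)}$ times a polynomial in the input length. This is polynomial if $1-\mu=O(n^{-1}\ln n)$. If $1-\mu\ge n^{\epsilon-1}$ for a fixed $\epsilon>0$, both problems are polynomially equivalent to the exact $P$-LCP (Theorem 5.1). Thus a polynomial algorithm at the single value $\mu=0.1$ would solve every $P$-LCP in polynomial time. The same holds for reaching $\|H\|\le0.2$ with $p=5$ on $P$-matrix data of norm at most $5/4$ (Corollary 5.1).

**(ii) The Newton method, matrix by matrix.** With $\mu$ held fixed, the worst-case number of iterations needed to halve $\|\Phi\|^2$ is at least a constant times a condition number $\chi_\mu(M)$. It is at most a polynomial in $n$, $1/\mu$ and $\chi_\mu(M)$ (Theorem 4.1). This holds for every $P_0$-matrix, $\theta\in(0,1]$ and $p>1$.

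**(iii) Bounds independent of the data.** One diagonal scaling gives $\chi_\mu\le6n\mu^{-3n}$ for all $\mu$. For fixed even $n$ and $\mu\to0$, the worst-case order under the best scaling is exactly $\mu^{1-n/2}$ (Propositions 2.2 and 2.3). In even dimensions, the optimally scaled Newton method therefore has a polynomial worst case precisely when $1-\mu=O(n^{-1}\ln n)$ (Theorem 4.2).

The scaling rests on a theorem of Rump [13], which was used in [8] to weight one interior point Newton system at a time. Here we show that a single scaling controls all Newton systems of (1.3). The number $\chi_\mu$ is related to the error bound constant of Chen and Xiang [15]. Our reduction is built on a block companion matrix, which preserves the $P_0$-property and turns the parameter $\mu$ into $\mu^m$. A factor $n^{1-\epsilon}$ also appears in Toker's hardness theorem [17] for estimating structured singular values.

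Section 2 contains the matrix estimates. Section 3 states the Newton method, and Section 4 bounds its iteration count. The threshold is proved in Section 5, and Section 6 concludes.

Throughout, $n\ge2$, $M$ is a $P_0$-matrix, $\theta\in(0,1]$ and $p>1$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We put
$$\tau:=\frac{1-\mu}{1+\mu},\qquad c_p:=2-2^{1/p},\qquad \nu:=\min\{p,2\},\qquad r:=2+\frac{\nu}{\nu-1},$$
and note that $1-\tau\ge\mu$. The letters $c$ and $C$ denote positive constants that depend only on $\theta$, $p$ and the line search parameters.

## 2. Preliminaries

We often use the following characterization [2]: $M$ is a $P_0$-matrix if and only if every $x\ne0$ has an index $i$ with $x_i\ne0$ and $x_i(Mx)_i\ge0$. For $P$-matrices, the inequality is strict.

To a point $x$ we attach
$$u:=(1+\mu)(x+f(x)),\qquad v:=(1-\mu)(x-f(x)),\qquad \zeta_i:=(u_i,v_i).$$
The left side of (1.3) equals $(u-|v|)/2$. Moreover, $\Phi_i(\mu,x)=\varphi(\zeta_i)$, where for scalar arguments
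$$\varphi(u,v):=N(u,v)-u,\qquad N(u,v):=\sqrt[p]{\theta2^{-p}(|u-v|^p+|u+v|^p)+(1-\theta)|v|^p}.$$
Since $\theta>0$, the function $N$ is a norm.

**Lemma 2.1.** *Let $\zeta,h\in\mathbb R^2$, $g\in\partial\varphi(\zeta)$ and $R:=\varphi(\zeta+h)-\varphi(\zeta)-g^Th$.*

*(a) We have $\|g\|\le2$ and $g=-\lambda(1,-e)$ with $\lambda\ge c_p/2$ and $|e|\le1$. Also, $|\varphi(u,v)|\ge c_p\,\big|u-|v|\big|/2$.*

*(b) We have $0\le R\le4\|h\|$ and $|\varphi(\zeta)|R\le C|\varphi(\zeta)|^{2-\nu}\|h\|^\nu$.*

*(c) Let $\zeta^\circ:=(-2,1)/\sqrt5$ and $\varphi^\circ:=\varphi(\zeta^\circ)>0$. There are $\varrho,c_1\in(0,1)$, depending only on $\theta$ and $p$, with the following property. If $\|\zeta-\zeta^\circ\|\le\varrho$, then $\frac34\varphi^\circ\le\varphi(\zeta)\le4$, and*
$$|g^Th|\le c_1\|h\|\quad\Longrightarrow\quad R\ge c_1\|h\|\min\{\|h\|,\varrho\}.$$

**Proof.** (a) Write $g=(\xi-1,\eta)$ with $(\xi,\eta)\in\partial N(\zeta)$. Since $N(\pm1,\pm1)=1$ and $N(\pm1,0)\le2^{1/p}/2$, we have $|\xi|+|\eta|\le1$ and $|\xi|\le2^{1/p}/2$. Take $\lambda:=1-\xi$ and $e:=\eta/\lambda$. The last claim follows because $\varphi(|v|,v)=0$ and $\varphi$ decreases in $u$ at rate at least $c_p/2$.

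(b) The first claim follows from convexity and (a). For the second, homogeneity lets us assume $\|\zeta\|=1$, so that $|\varphi(\zeta)|\le2$. The gradient of $N$ is Hölder continuous with exponent $\nu-1$ on compact sets avoiding the origin. Hence $R\le C\|h\|^\nu$ for $\|h\|\le1/2$. For larger $h$, the same bound follows from $R\le4\|h\|$.

(c) Near $\zeta^\circ$ the norm $N$ is $C^2$, and $N^p$ has a positive definite Hessian. Thus $\nabla^2N(\zeta^\circ)$ is nonzero and positive semidefinite, with kernel $\mathbb R\zeta^\circ$. Euler's identity gives $\nabla\varphi(\zeta^\circ)^T\zeta^\circ=\varphi^\circ\ne0$. By compactness, for small $\varrho$ and $c_1$,
$$|\nabla\varphi(\zeta)^Td|+d^T\nabla^2N(\zeta')d\ge3c_1$$
whenever $\|d\|=1$ and $\zeta,\zeta'$ lie within $2\varrho$ of $\zeta^\circ$. Taylor's formula proves the implication for $\|h\|\le\varrho$. It extends to larger $h$ because $R$ is convex in $h$ and vanishes at $h=0$. The bounds on $\varphi(\zeta)$ hold for small $\varrho$. $\square$

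For a square matrix $W$, put
$$\rho(W):=\sup_{u\ne0}\ \min_{i:\,u_i\ne0}\frac{|(Wu)_i|}{|u_i|}.$$
This is Rump's sign-real spectral radius [13]. A *cycle mean* of $W$ is a number $|W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}|^{1/k}$ with distinct indices and $k\ge1$. We need two known facts.

**Lemma 2.2.** *(a) [13, Theorem 5.5] Every cycle mean of $W$ is at most $(3+2\sqrt2)\rho(W)\le6\rho(W)$.*

*(b) ([14]; see also [8, Section 2.4].) If all cycle means of $W$ are at most $w>0$, then there is a positive diagonal $S$ such that all entries of $SWS^{-1}$ have modulus at most $w$. It is found by a longest path computation in $O(n^3)$ operations.*

Define
$$Q:=(I-M)(I+M)^{-1},\qquad A:=\tau Q.$$
Increments of $u$ and $v$ are related by $\Delta v=A\Delta u$. If $x_i\ne0$ and $x_i(Mx)_i\ge0$, then $(x+Mx)_i\ne0$ and $|(x-Mx)_i|\le|(x+Mx)_i|$. Therefore
$$\rho(Q)\le1,\qquad\rho(A)\le\tau<1.\tag{2.1}$$

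We call $M$ *balanced* if $|Q_{ij}|\le6$ for all $i,j$. By Lemma 2.2, $SMS^{-1}$ is balanced for some positive diagonal $S$, which is computable in polynomial time and depends only on $M$. The scaling $(M,q,x)\mapsto(SMS^{-1},Sq,Sx)$ replaces $\Phi$ by $S\Phi$, so it gives an equivalent problem (1.3).

For $i\ne j$, let $\mathcal D_{ij}$ consist of the diagonal matrices with $D_{ii}=D_{jj}=1$ and all other diagonal entries in $\{\mu,1/\mu\}$. Our condition number is
$$\chi_\mu(M):=\max\Big\{1,\ \max_{i\ne j}\ \max_{D\in\mathcal D_{ij}}2\tau\big|[(M+D)^{-1}]_{ij}\big|\Big\}.$$

Let $\mathcal E$ be the set of diagonal matrices with entries in $[-1,1]$. By (2.1), $I-EA$ is nonsingular for every $E\in\mathcal E$. Put
$$G(E):=A(I-EA)^{-1},\qquad\Gamma:=1+\max_{E\in\mathcal E}\|G(E)\|.$$

**Proposition 2.1.** *Let $E\in\mathcal E$ and $D:=(I-\tau E)(I+\tau E)^{-1}$.*

*(a) If $E$ vanishes on an index set $J$, then $\rho(G(E)_{JJ})\le\tau$.*

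*(b) If $i\ne j$ and $E_{ii}=E_{jj}=0$, then $G(E)_{ij}=2\tau[(M+D)^{-1}]_{ij}$. Here $D\in\mathcal D_{ij}$ exactly when the other diagonal entries of $E$ are $\pm1$.*

*(c) We have $\Gamma\le2n\mu^{-2}\chi_\mu(M)$.*

**Proof.** (a) Let $w\ne0$ be supported on $J$, and put $u:=(I-EA)^{-1}w$. Then $u_J=w_J$ and $Au=G(E)w$. For $l\notin J$ we have $|u_l|\le|(Au)_l|$. Hence the index with $u_l\ne0$ and $|(Au)_l|\le\tau|u_l|$ supplied by (2.1) lies in $J$.

(b) From $I-EA=(I+\tau E)(M+D)(I+M)^{-1}$ we obtain
$$G(E)=\frac\tau2\big[(I+D)(M+D)^{-1}-I\big](I+D).$$
The values $E_{ll}=0,1,-1$ correspond to $D_{ll}=1,\mu,1/\mu$.

(c) By the Sherman–Morrison formula, adding $t$ to $E_{ll}$ changes $G_{ij}$ into
$$G_{ij}+\frac{t\,G_{il}G_{lj}}{1-tG_{ll}}.$$
This is monotone in $t$ while $E$ stays in $\mathcal E$. To bound $|G_{ij}|$, we may therefore assume $E_{ll}=\pm1$ for $l\ne i,j$.

For $l\in\{i,j\}$, the expression equals $G_{ij}/(1-tG_{ll})$, and (a) gives $|G_{ll}|\le\tau$ when $E_{ll}=0$. Start from $E_{ii}=E_{jj}=0$ and restore these entries in turn. This shows that $|G(E)_{ij}|\le(1-\tau)^{-2}\chi_\mu(M)$ for $i\ne j$, and $|G(E)_{ii}|\le\tau/(1-\tau)$. The claim follows. $\square$

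The next result removes all dependence on the data.

**Proposition 2.2.** *If $M$ is balanced, then*
$$\max_i\big(|u_i|-|(Au)_i|\big)\ge\mu^{3n}\|u\|_\infty\qquad\text{for all }u\in\mathbb R^n.\tag{2.2}$$
*Consequently, $\chi_\mu(M)\le6n\mu^{-3n}$ and $\Gamma\le7n^2\mu^{-3n}$.*

**Proof.** Let $u\ne0$, and let $\eta$ be the left side of (2.2). It is positive by (2.1). Number the coordinates so that $|u_1|\le\dots\le|u_n|$, and put
$$s_k:=\eta+6\tau\sum_{l<k}|u_l|.$$
Apply (2.1) to the truncated vector $w:=(0,\dots,0,u_k,\dots,u_n)$. It gives an index $i\ge k$ with $|(Aw)_i|\le\tau|u_i|$. Since $|A_{il}|\le6\tau$,
$$|u_i|\le\eta+|(Au)_i|\le\tau|u_i|+s_k.$$
Hence $(1-\tau)|u_k|\le s_k$. By Bernoulli's inequality,
$$s_{k+1}\le\Big(1+\frac{6\tau}{1-\tau}\Big)s_k=\big(1+3(\mu^{-1}-1)\big)s_k\le\mu^{-3}s_k.$$
Thus $|u_n|\le\mu^{-1}s_n\le\mu^{-3n}\eta$, which is (2.2).

For $E\in\mathcal E$, it follows that $\|(I-EA)u\|_\infty\ge\mu^{3n}\|u\|_\infty$. Every entry of $G(E)$ therefore has modulus at most $6n\mu^{-3n}$. $\square$

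If the scaling may depend on $\mu$, the exponent can be found exactly.

**Proposition 2.3.** *(a) For every $M$ and $\mu$ there is a positive diagonal $S$ with*
$$\chi_\mu(SMS^{-1})\le2(7\sqrt n)^n\mu^{1-n/2}.$$

*(b) Let $n$ be even and $Mx:=(-x_2,\dots,-x_n,x_1)$. Then $M$ is a $P_0$-matrix, and $\chi_\mu(SMS^{-1})\ge\tau\mu^{1-n/2}$ for every positive diagonal $S$.*

**Proof.** (a) Consider a cycle with $k\ge2$ arcs $(i_s,j_s)$ and matrices $D_s\in\mathcal D_{i_sj_s}$. By Lemma 2.2(b), it suffices to prove
$$\prod_{s=1}^k\big|[(M+D_s)^{-1}]_{i_sj_s}\big|\le\big[(7\sqrt n)^n\mu^{1-n/2}\big]^k.\tag{2.3}$$
Put $\bar D:=(D_1\cdots D_k)^{1/k}$, $\bar M:=\bar D^{-1}M$ and $T_s:=\bar D^{-1}D_s$. Then
$$(M+D_s)^{-1}=(\bar M+T_s)^{-1}\bar D^{-1},\qquad T_1\cdots T_k=I.$$
The left side of (2.3) is invariant under diagonal similarity. We may thus assume that the $P_0$-matrix $\bar M$ is balanced, with associated matrix $\bar Q$.

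Up to sign, the minors of $\bar M$ are maximal minors of
$$\begin{pmatrix}I\\ \bar M\end{pmatrix}=\frac12\begin{pmatrix}I+\bar Q\\ I-\bar Q\end{pmatrix}(I+\bar M).$$
Hadamard's inequality bounds them by $(7\sqrt n/2)^n\det(I+\bar M)$. Expanding a cofactor in the entries of $T_s$ gives
$$\big|\operatorname{adj}(\bar M+T_s)_{i_sj_s}\big|\le(7\sqrt n)^n\det(I+\bar M)\prod_{l\ne i_s,j_s}\max\{1,(T_s)_{ll}\}.$$
As a polynomial in a diagonal matrix $T$, $\det(\bar M+T)$ has non-negative coefficients. Hölder's inequality therefore yields
$$\prod_s\det(\bar M+T_s)\ge\det(\bar M+I)^k.$$

It remains to collect the factors belonging to each index $l$. Put $L:=\ln(1/\mu)$, $d_s:=\ln(D_s)_{ll}$ and $\bar d:=\ln\bar D_{ll}$. Let $K_l$ be the set of arcs not incident to $l$. It has $k-2$ elements if $l$ is on the cycle, and $k$ otherwise. We have $d_s=\pm L$ on $K_l$ and $\sum_{K_l}d_s=k\bar d$. The logarithm of the contribution of $l$, including that of $\bar D^{-1}$, is
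$$\sum_{s\in K_l}(d_s-\bar d)_+-\frac{k-|K_l|}2\,\bar d=\frac12\sum_{s\in K_l}|d_s-\bar d|=\frac12\sum_{s\in K_l}\Big(L-\frac{d_s\bar d}L\Big)\le\frac{|K_l|L}2.$$
Since $\sum_l|K_l|=k(n-2)$, inequality (2.3) follows.

(b) We have $\det(M+D)=1+\det D$ for all diagonal $D$, so the principal minors of $M$ are $0$ or $1$. For positive $D$ and $i\ne j$, direct solution gives
$$\big|[(M+D)^{-1}]_{ij}\big|=\frac{\prod_lD_{ll}}{1+\det D},$$
where $l$ runs cyclically from $j+1$ to $i-1$. Choose $\{i,j\}=\{n/2,n\}$ with $S_{ii}\ge S_{jj}$. Let $D\in\mathcal D_{ij}$ equal $1/\mu$ on these $n/2-1$ indices and $\mu$ on the opposite arc. Then $\det D=1$, and the claim follows. $\square$

## 3. A Semismooth Newton Method

To isolate the cost of one level of regularization, we hold $\mu$ fixed in the method of [1]. We write $\Phi(x):=\Phi(\mu,x)$ and $\Psi(x):=\|\Phi(x)\|^2$.

**Algorithm 3.1.** *(Non-monotone semismooth Newton method at level $\mu$)*

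**Step 0** Choose $\delta\in(0,1)$, $\sigma\in(0,1/2)$, an integer $\bar m\ge1$ and $x^0\in\mathbb R^n$. Set $k:=0$.

**Step 1** Stop if $\Psi(x^k)=0$.

**Step 2** Choose $V\in\partial\Phi(x^k)$ and solve $V\Delta x^k=-\Phi(x^k)$.

**Step 3** Choose a reference value $\bar\Psi_k$ with
$$\Psi(x^k)\le\bar\Psi_k\le\max\{\Psi(x^l):\max\{0,k-\bar m+1\}\le l\le k\}.$$
Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ satisfying
$$\Psi(x^k+\alpha\Delta x^k)\le\bar\Psi_k-2\sigma\alpha\Psi(x^k).\tag{3.1}$$

**Step 4** Set $x^{k+1}:=x^k+\alpha_k\Delta x^k$, increase $k$ by one and return to Step 1.

Step 3 covers the Armijo rule and the averaged reference values used in [1].

**Lemma 3.1.** *Algorithm 3.1 is well defined, and*
$$\alpha_k\ge c\,\Gamma^{-\nu/(\nu-1)},\qquad\Psi(x^{k+1})\le C\Gamma^2\Psi(x^k).$$

**Proof.** Let $h_i=(\Delta u_i,\Delta v_i)$ be the increment of $\zeta_i$ produced by $\Delta x^k$. The Newton equation reads $g_i^Th_i=-\varphi(\zeta_i)$ with $g_i\in\partial\varphi(\zeta_i)$. By Lemma 2.1(a), it takes the form
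$$\Delta u-E\Delta v=w,\qquad E\in\mathcal E,\qquad\|w\|\le(2/c_p)\|\Phi(x^k)\|.$$
Since $\Delta v=A\Delta u$, there is a unique solution, and $\Delta v=G(E)w$. Hence $\|h\|\le B\|\Phi(x^k)\|$ with $B:=4\Gamma/c_p\ge1$. As $\varphi$ is 2-Lipschitz, any step of length at most one multiplies $\Psi$ by at most $(1+2B)^2$.

Next, $\Phi_i(x^k+\alpha\Delta x^k)=(1-\alpha)\varphi(\zeta_i)+R_i$, where $R_i$ is the remainder of Lemma 2.1 for the increment $\alpha h_i$. For $\alpha B\le1$, Lemma 2.1(b) and Hölder's inequality give
$$\Psi(x^k+\alpha\Delta x^k)\le\big[1-2\alpha+C(\alpha B)^\nu\big]\Psi(x^k).$$
Thus (3.1) holds for all $\alpha\le cB^{-\nu/(\nu-1)}$. $\square$

## 4. Complexity of Algorithm 3.1

Let $T_\mu(M)$ be the supremum of the first index $k$ with $\Psi(x^k)\le\Psi(x^0)/2$, taken over all $q$, all $x^0$ and all admissible choices in the algorithm.

**Theorem 4.1.** *For every $P_0$-matrix $M$, every $\mu\in(0,1)$ and all $q$ and $x^0$, Algorithm 3.1 satisfies*
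$$\Psi(x^k)\le\exp(-c\,\Gamma^{-r}k)\,\Psi(x^0).\tag{4.1}$$
*Moreover,*
$$c\,\chi_\mu(M)\le T_\mu(M)\le C\big(n\mu^{-2}\chi_\mu(M)\big)^r.\tag{4.2}$$
*The lower bound holds for every rule that selects positive step lengths and keeps $\Psi(x^k)\le\Psi(x^0)$.*

**Proof.** Lemma 3.1 and (3.1) give $(1+c\Gamma^{-r})\Psi(x^{k+1})\le\bar\Psi_k$. By induction,
$$\Psi(x^k)\le(1+c\Gamma^{-r})^{-k/\bar m}\Psi(x^0).$$
This proves (4.1). Proposition 2.1(c) then gives the upper bound in (4.2).

For the lower bound, we may assume that $\chi:=\chi_\mu(M)$ exceeds a large constant. By Proposition 2.1(b), there are $i\ne j$ and $E\in\mathcal E$ such that $E_{ii}=E_{jj}=0$, the other diagonal entries are $\pm1$, and $G:=G(E)$ has $|G_{ij}|=\chi$. Proposition 2.1(a) and Lemma 2.2(a) give
$$|G_{ii}|\le1,\qquad|G_{jj}|\le1,\qquad|G_{ji}|\le36/\chi.$$

Let $\mathcal W$ be the space of increments $h=(\Delta u,A\Delta u)$ with $\Delta u_l=E_{ll}\Delta v_l$ for all $l\ne i,j$. An element of $\mathcal W$ is determined by $\Delta u_i$ and $\Delta u_j$, and satisfies
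$$\Delta v_i=G_{ii}\Delta u_i+G_{ij}\Delta u_j,\qquad\Delta v_j=G_{ji}\Delta u_i+G_{jj}\Delta u_j.$$
The first equation gives $|\Delta u_j|\le2\|h_i\|/\chi$, and the second gives $|\Delta v_j|\le38\|h_i\|/\chi$. Hence
$$\|h_j\|\le40\|h_i\|/\chi\qquad(h\in\mathcal W).\tag{4.3}$$
In particular $h_i$ determines $h$, so $\|h\|\le t\|h_i\|$ on $\mathcal W$ for some $t>0$.

Since $x^0$ and $q$ are free, we can prescribe all initial pairs. Choose
$$\zeta_i^0=\zeta_j^0=\zeta^\circ,\qquad\zeta_l^0=t(1,E_{ll})\quad(l\ne i,j).$$
Then $\Psi(x^0)=2(\varphi^\circ)^2$. Let $K$ be the first index with $\|\zeta_i^K-\zeta^\circ\|>\varrho$.

We claim that every step with $k<K$ lies in $\mathcal W$. If the earlier steps do, then $\zeta_l^k$ lies on the open ray through $(1,E_{ll})$ for each $l\ne i,j$. On this ray $\varphi$ vanishes and its gradient is orthogonal to the ray. The Newton equation thus forces $\Delta u_l=E_{ll}\Delta v_l$, which proves the claim.

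By (4.3), both $\zeta_i^k$ and $\zeta_j^k$ lie within $\varrho$ of $\zeta^\circ$ for $k<K$. Hence $\Psi(x^k)\ge\frac9{16}\Psi(x^0)$ for these $k$. It remains to show that $K\ge c\chi$ if $K$ is finite.

For $k<K$, put $\ell_k:=\|\zeta_i^{k+1}-\zeta_i^k\|$ and $\bar\ell_k:=\min\{\ell_k,\varrho\}$. The $j$-th Newton equation and (4.3) give $\alpha_k\varphi(\zeta_j^k)\le80\ell_k/\chi$. By the bounds on $\varphi$ in Lemma 2.1(c),
$$\big|\nabla\varphi(\zeta_i^k)^T(\zeta_i^{k+1}-\zeta_i^k)\big|=\alpha_k\varphi(\zeta_i^k)\le C\ell_k/\chi\le c_1\ell_k.$$
Apply Lemma 2.1(c) to the pair $i$ and convexity to the pair $j$, and sum over $k<K$:
$$\varphi(\zeta_i^K)+\varphi(\zeta_j^K)\ge2\varphi^\circ+c_1\sum_k\ell_k\bar\ell_k-\frac C\chi\sum_k\ell_k.$$
The left side is at most $2\varphi^\circ$, because $\Psi(x^K)\le\Psi(x^0)$. Also $\sum_k\bar\ell_k\ge\varrho$ by the choice of $K$. Chebyshev's sum inequality now yields
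$$\frac C\chi\sum_k\ell_k\ge c_1\sum_k\ell_k\bar\ell_k\ge\frac{c_1\varrho}K\sum_k\ell_k.$$
Therefore $K\ge c\chi$. $\square$

**Theorem 4.2.** *If the $P_0$-matrix $M$ is balanced, then for all $q$, $x^0$ and $\varepsilon\in(0,1/2]$, Algorithm 3.1 reaches $\Psi(x^k)\le\varepsilon\Psi(x^0)$ within*
$$C(n^2\mu^{-3n})^r\ln(1/\varepsilon)$$
*iterations. For even $n$,*
$$c\,\tau\mu^{1-n/2}\le\sup_M\inf_ST_\mu(SMS^{-1})\le C(n^2\mu^{-3n})^r,\tag{4.4}$$
*where $M$ ranges over $P_0$-matrices and $S$ over positive diagonal matrices. For $\mu=\mu(n)$ and even $n\to\infty$, the middle term is polynomially bounded if and only if $1-\mu=O(n^{-1}\ln n)$.*

**Proof.** The bounds follow from Theorem 4.1 and Propositions 2.2 and 2.3(b). If $1-\mu=O(n^{-1}\ln n)$, then $\mu^{-n}$ is polynomially bounded. Otherwise $n(1-\mu)/\ln n\to\infty$ along a subsequence. There $\tau\ge1/n$ eventually, and the left side of (4.4) exceeds every power of $n$. $\square$

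For comparison, if $M$ is monotone, then $\|Q\|\le1$ and $\Gamma\le1/\mu$. In that case (4.1) gives $T_\mu(M)\le C\mu^{-r}$ in every dimension.

## 5. Complexity of the Regularized Problems

We now consider arbitrary algorithms. Data are rational, and membership in a matrix class is a promise on the input.

The *handicap* of a matrix $W$ is the least $\kappa\ge0$ such that, for all $x$,
$$\sum_i\big[-x_i(Wx)_i\big]_+\le(1+4\kappa)\sum_i\big[x_i(Wx)_i\big]_+.$$
An LCP whose matrix has handicap $\kappa$ can be solved exactly in time polynomial in $\kappa$ and the input length ([7]; see also [9, Theorem 1.5]).

Problem (1.2) is an LCP with the $P$-matrix $M+\mu I$. In the variable $x+\mu f(x)$, problem (1.3) is an LCP with matrix $M_\mu:=(M+\mu I)(I+\mu M)^{-1}$. For $b\in\mathbb R^n$ and $u:=b+M_\mu b$, we have $Au=b-M_\mu b$, and so
$$4b_i(M_\mu b)_i=u_i^2-(Au)_i^2.\tag{5.1}$$
By (2.1), $M_\mu$ is also a $P$-matrix.

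**Lemma 5.1.** *(a) If $M$ is balanced, the handicap of $M_\mu$ is at most $9n^3\mu^{-6n}$.*

*(b) If $\|M\|\le1$, the handicap of $M+\mu I$ is at most $4(n+1)^2\mu^{-2n}$.*

**Proof.** (a) By (2.2), one of the numbers (5.1) is at least $\mu^{6n}\|u\|_\infty^2$. The moduli of the negative ones sum to at most $\|Au\|^2\le36n^3\|u\|_\infty^2$.

(b) Let $y:=(M+\mu I)x$ and $\Pi:=\sum_i(x_iy_i)_+$. Choose a diagonal $T$ with entries in $[0,1]$ that minimizes the modulus of each component of
$$(\mu I+TM)x=\mu(I-T)x+Ty.$$
The $i$-th modulus is zero if $x_iy_i\le0$, and at most $\sqrt{x_iy_i}$ otherwise. Hence $\|(\mu I+TM)x\|^2\le\Pi$.

To bound the left side from below we use a Möbius transform, a familiar device in resolvent estimates (cf. [16]). Put $t:=n/(n+1)$, $a:=t\mu$ and $W:=tTM$. Then $W$ is a $P_0$-matrix with $\|W\|\le1$. The matrix $Z:=(aI+W)(I+aW)^{-1}$ has norm at most one, because
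$$\|(I+aW)x\|^2-\|(aI+W)x\|^2=(1-a^2)(\|x\|^2-\|Wx\|^2).$$
Expansion in principal minors gives $\det(aI+W)\ge a^n\det(I+aW)$. Thus every singular value of $Z$ is at least $\det Z\ge a^n$, and
$$\sqrt\Pi\ge\|(aI+W)x\|\ge a^n(1-t)\|x\|\ge\frac{\mu^n\|x\|}{\mathrm e\,(n+1)}.$$
Finally, $\sum_i(-x_iy_i)_+\le\|x\|\|y\|\le2\|x\|^2$. $\square$

We turn to the reduction. Let LCP$(M_0,q_0)$ be a $P$-LCP of order $k$ with integer entries bounded in modulus by $b\ge1$. Put $s:=2kb$ and $\Delta:=(kb)^k$. Then $\|[M_0\ \ q_0]\|\le s$, and all minors of $[I\ \ M_0\ \ q_0]$ have modulus at most $\Delta$.

For $m\ge2$, set $n:=m(k+2)$. Write a vector in $\mathbb R^n$ as $X=(x^1,\dots,x^m,t_1,\dots,t_{2m})$ with $x^j\in\mathbb R^k$, and define
$$F(X)=\hat MX+\hat q:=\Big(-x^2,\dots,-x^m,\ \frac{M_0x^1+t_1q_0}s,\ -t_2,\dots,-t_{2m},\ -1\Big).$$
The $x$-variables raise the regularization parameter to the power $m$. The $t$-variables amplify the right-hand side so that residual errors become negligible.

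**Lemma 5.2.** *The matrix $\hat M$ is a $P_0$-matrix, $\|\hat M\|\le1$ and $\|\hat q\|=1$.*

**Proof.** The norm bounds are immediate from the definition. Let $X\ne0$. If some $t_j$ is nonzero, the last such coordinate $l$ has $X_l(\hat MX)_l=0$.

Suppose all $t_j$ vanish, and put $x^{m+1}:=-M_0x^1/s$. The products in the $x$-coordinates are $-x_i^jx_i^{j+1}$.

**Case 1** If $x^1=0$, then $x^{m+1}=0$. A nonzero $x_i^j$ with maximal $j$ gives the product zero.

**Case 2** If $x^1\ne0$, the $P$-property of $M_0$ gives an $i$ with $x_i^1x_i^{m+1}<0$. The first $j$ with $x_i^jx_i^{j+1}\le0$ has $x_i^j\ne0$ and gives a non-negative product. $\square$

We shall use the elementary inequalities
$$|\min\{a,a'\}|\le|\min\{ta,a'\}|\le t\,|\min\{a,a'\}|\qquad(t\ge1).\tag{5.2}$$

**Lemma 5.3.** *Let $0\le\beta\le\alpha\le\bar\mu<1$ with $\alpha>0$, and suppose that*
$$\eta:=\bar\mu^{\,m}\le(8ks\Delta^3)^{-1}.\tag{5.3}$$
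*Let $X$ satisfy*
$$\big\|\min\{X+\beta F(X),\ F(X)+\alpha X\}\big\|_\infty\le(1-\bar\mu)/2.\tag{5.4}$$
*Put $J:=\{i:(M_0x^1+t_1q_0)_i<0\}$. Then the solution of LCP$(M_0,q_0)$ is the solution of the linear system*
$$(M_0x+q_0)_i=0\quad(i\in J),\qquad x_i=0\quad(i\notin J).$$

**Proof.** Put $\varepsilon:=(1-\bar\mu)/2$, $t_{2m+1}:=1$ and $x^{m+1}:=-(M_0x^1+t_1q_0)/s$. By (5.4), $\alpha t_j\ge t_{j+1}-\varepsilon$ for all $j$. Hence
$$\alpha^{2m}t_1\ge1-\frac\varepsilon{1-\alpha}\ge\frac12.\tag{5.5}$$

Let $g_{\alpha,\beta}(t):=\max\{t/\alpha,\beta t\}$. This function is positively homogeneous and $(1/\alpha)$-Lipschitz, and its $m$-fold iterate is $g_{\alpha^m,\beta^m}$. By (5.2) and (5.4),
$$|x_i^j-g_{\alpha,\beta}(x_i^{j+1})|\le\varepsilon/\alpha\qquad(j=1,\dots,m).$$
Composing these relations gives
$$|x_i^1-g_{\alpha^m,\beta^m}(x_i^{m+1})|\le\varepsilon\sum_{j=1}^m\alpha^{-j}\le\frac{\alpha^{-m}}2.$$
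Put $\bar x:=x^1/t_1$ and $\bar y:=M_0\bar x+q_0$, so that $J=\{i:\bar y_i<0\}$. Dividing by $t_1$ and using (5.5), we find
$$|\bar x_i-g_{\alpha^m,\beta^m}(-\bar y_i/s)|\le\eta.$$
For $i\in J$, this implies $\bar x_i\ge-\eta$ and $|\bar y_i|\le s\eta(1+|\bar x_i|)$. For $i\notin J$, we have $\bar y_i\ge0$ and $|\bar x_i|\le\eta(1+\bar y_i)$.

Define $(z_i,z_i'):=(\bar x_i,\bar y_i)$ for $i\in J$, and $(z_i,z_i'):=(\bar y_i,\bar x_i)$ otherwise. Then
$$z_i\ge-\eta\ \text{ for all }i,\qquad\|z'\|_\infty\le s\eta(1+\|z\|_\infty).$$
The identity $\bar y-M_0\bar x=q_0$ reads $Bz+B'z'=q_0$, where $B$ and $B'$ consist of columns of $I$ and $-M_0$. The matrix $B$ is nonsingular because $M_0$ is a $P$-matrix. Let $z^*:=B^{-1}q_0$.

By Cramer's rule, the entries of $z^*$ and $B^{-1}B'$ have modulus at most $\Delta$, and the nonzero entries of $z^*$ have modulus at least $1/\Delta$. Thus $d:=\|z-z^*\|_\infty$ satisfies
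$$d\le k\Delta s\eta(1+\Delta+d)\le\frac{2\Delta+d}{8\Delta^2}.$$
It follows that $d\le2/(7\Delta)$, and $z_i^*\ge-\eta-d>-1/\Delta$. Hence $z^*\ge0$, so the stated linear system yields the solution of the LCP. $\square$

**Theorem 5.1.** *Let $\mu=\mu(n)\in(0,1)$ be rational and computable in time polynomial in $n$. Consider problem (1.3) for $P_0$-matrices, and problem (1.2) for $P_0$-matrices with $\|M\|\le1$.*

*(a) Each problem can be solved exactly in time $\mu^{-O(n)}$ times a polynomial in the input length. In particular, each is solvable in polynomial time if $1-\mu=O(n^{-1}\ln n)$.*

*(b) Suppose that $1-\mu\ge n^{\epsilon-1}$ for some fixed $\epsilon>0$ and all large $n$. Then each problem is polynomial-time equivalent to the $P$-LCP. This remains true if $\|M\|\le1$, $\|q\|=1$, and one asks only for a point at which the left side of the equation has maximum norm at most $(1-\mu)/2$.*

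**Proof.** (a) For (1.3), first balance $M$. Then apply Lemma 5.1 and the algorithm of [7] to either problem.

(b) Both problems are $P$-LCPs of polynomial size. Conversely, let LCP$(M_0,q_0)$ be a $P$-LCP, with denominators cleared. For $n=m(k+2)$ large,
$$\mu(n)^m\le\exp(-m\,n^{\epsilon-1})=\exp\big(-n^\epsilon/(k+2)\big).$$
Hence (5.3) holds with $\bar\mu=\mu(n)$ for an $m$ that is polynomial in $k$ and $\ln b$. By Lemma 5.2, $(\hat M,\hat q)$ is an admissible instance.

Apply Lemma 5.3 with $(\alpha,\beta)=(\mu,\mu)$ for (1.3), and with $(\alpha,\beta)=(\mu,0)$ for (1.2). Any point within the stated tolerance gives the exact solution of LCP$(M_0,q_0)$ after one linear solve. $\square$

Lemma 5.3 allows the solver to choose the regularization level. It therefore also applies to the stopping test of [1], on problems whose solution set is a single point.

**Corollary 5.1.** *Fix $\theta\in(0,1]$ and $p>1$. Given a $P$-matrix $M$ with $\|M\|\le5/4$ and a vector $q$ with $\|q\|=1$, consider the problem of finding a rational $(\mu,x)\in\mathbb R_+\times\mathbb R^n$ with*
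$$\|H(\mu,x)\|\le(2-2^{1/p})/4.$$
*This problem is polynomial-time equivalent to the $P$-LCP.*

**Proof.** The exact solution with $\mu=0$ passes the test. For the converse, take $\bar\mu:=1/2$, choose $m$ by (5.3), and let $f(X):=F(X)+X/4$. Its matrix $\hat M+I/4$ is a $P$-matrix of norm at most $5/4$.

If $(\mu,X)$ passes the test, then $\mu\le1/4$, and Lemma 2.1(a) gives
$$\|\min\{X+\mu f(X),\ f(X)+\mu X\}\|_\infty\le1/4.$$
Put $\alpha:=\mu+1/4$ and $\beta:=\mu/(1+\mu/4)$. The two arguments of the minimum are $(1+\mu/4)(X+\beta F(X))$ and $F(X)+\alpha X$. By (5.2), condition (5.4) holds, and Lemma 5.3 applies. $\square$

## 6. Conclusions

For linear $P_0$ problems, the symmetric perturbation and one diagonal scaling give iteration bounds that do not depend on the data. However, no fixed level of regularization makes the problem easier, up to polynomial reductions, than the general $P$-LCP. Unless the $P$-LCP is solvable in polynomial time, the transition to tractability occurs at $1-\mu=n^{-1+o(1)}$. The same holds for the Tikhonov regularization of matrices of norm at most one. For the optimally scaled Newton method at fixed $\mu$ in even dimensions, the threshold $1-\mu\asymp n^{-1}\ln n$ is unconditional.

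The iteration bounds do not cover the updates of $\mu$ made in [1], and the hard instances of Section 5 have exponentially large solutions. It would be interesting to know whether an additive tolerance can be met in polynomial time when the solution is also polynomially bounded.

## References

[1] L.-Y. Lu, W.-Z. Gu, W. Wang, *A regularization semismooth Newton method for $P_0$-NCPs with a non-monotone line search*, Numer. Math. Theor. Meth. Appl., vol. 5 (2012), pp. 186–204.

[2] R.W. Cottle, J.-S. Pang, R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[3] F. Facchinei, C. Kanzow, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim., vol. 37 (1999), pp. 1150–1161.

[4] D.F. Sun, *A regularization Newton method for solving nonlinear complementarity problems*, Appl. Math. Optim., vol. 40 (1999), pp. 315–339.

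[5] Z.H. Huang, J. Han, D.C. Xu, L.P. Zhang, *The non-interior continuation methods for solving the $P_0$ function nonlinear complementarity problem*, Science in China, vol. 44 (2001), pp. 1107–1114.

[6] S.L. Hu, Z.H. Huang, J.-S. Chen, *Properties of a family of generalized NCP-functions and a derivative free algorithm for complementarity problems*, J. Comput. Appl. Math., vol. 230 (2009), pp. 69–82.

[7] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.

[8] H. Ma, L.A. Végh, A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[9] M. E.-Nagy, L.A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

[10] J. Fearnley, S. Gordon, R. Mehta, R. Savani, *Unique end of potential line*, J. Comput. System Sci., vol. 114 (2020), pp. 1–35.

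[11] M. Jurdziński, R. Savani, *A simple P-matrix linear complementarity problem for discounted games*, Lecture Notes in Comput. Sci. 5028, Springer, 2008, pp. 283–293.

[12] T.D. Hansen, P.B. Miltersen, U. Zwick, *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM, vol. 60 (2013), Article 1.

[13] S.M. Rump, *Theorems of Perron–Frobenius type for matrices without sign restrictions*, Linear Algebra Appl., vol. 266 (1997), pp. 1–42.

[14] M. Fiedler, V. Pták, *Cyclic products and an inequality for determinants*, Czechoslovak Math. J., vol. 19 (1969), pp. 428–451.

[15] X. Chen, S. Xiang, *Computation of error bounds for P-matrix linear complementarity problems*, Math. Program., vol. 106 (2006), pp. 513–525.

[16] E.B. Davies, B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory, vol. 141 (2006), pp. 189–213.

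[17] O. Toker, *On the conservatism of upper bound tests for structured singular value analysis*, Proc. 35th IEEE Conference on Decision and Control, 1996.
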